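\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\newcommand{\e}{{\rm e}}
\begin{document}

\title{Eigenvector overlaps in the complex Ginibre ensemble
from integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Chalker--Mehlig formulae for the mean
overlaps of left and right eigenvectors in Ginibre's ensemble of
$N\times N$ complex Gaussian matrices. Two integrations by parts show
that, at finite $N$, the off-diagonal overlap is obtained by applying an
explicit differential operator to the two-point function of the
eigenvalues. The diagonal overlap needs only one. The large-$N$ formulae
follow with exponentially small errors on compact subsets of the open
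unit disc, uniformly in the distance between the two eigenvalues. Both
overlap densities decay exponentially at points strictly outside the disc.
\end{abstract}

\maketitle

The eigenvectors of a non-Hermitian matrix are in general not orthogonal.
Their overlaps control the response of the spectrum to perturbations and
the size of transients in linear evolution \cite{TE}, and they enter the
theory of open quantum systems \cite{FS}. The basic statistical model is
Ginibre's complex Gaussian ensemble, whose eigenvalue correlations are
given by a brief and classical calculation \cite{Gin,Meh}. Its mean
overlaps were found by Chalker and Mehlig \cite{CM,MC}. They reduced the
problem to large determinants, evaluated these with one eigenvalue at the
origin, and outlined an extension to the rest of the spectrum that treats
near and distant eigenvalues separately.

Complete proofs came much later. Walters and Starr \cite{WS} obtained the
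diagonal overlap from a three-term recursion. For the off-diagonal
overlap there are three established routes. Bourgade and Dubach \cite{BD}
treat microscopic and mesoscopic separations, using eigenvalue rigidity
and approximate translation invariance of a conditioned point process.
Crawford and Rosenthal \cite{CR} treat macroscopic separations by a
diagrammatic expansion. Closest to the present work, Akemann, Tribe,
Tsareas and Zaboronski \cite{ATTZ,ATTZ2} solve the problem at finite $N$.
They relate off-diagonal overlaps to conditioned diagonal ones, construct
biorthogonal polynomials for a deformed weight by factorising its moment
matrix, and reduce the resulting triple sum to closed form. Each of
Refs.~\cite{BD,CR,ATTZ} also obtains much more than the mean overlaps.

We show here that the mean overlaps can be read off from Ginibre's
{\it eigenvalue} correlation functions. As in Fyodorov's treatment of the
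diagonal overlap \cite{Fyo}, we split off only the eigenvalues of
interest, and leave the rest of the matrix as a Gaussian block. The
overlap is then a trace of two resolvents of that block. Our observation
is that two Gaussian integrations by parts (Schwinger--Dyson equations)
determine its average exactly. There is no recursion to solve, no new
family of polynomials to construct, and no separation of length scales.

Let $J$ be an $N\times N$ matrix, $N\ge2$, with probability density
proportional to $\exp(-N\Tr JJ^\dagger)$. Its eigenvalues
$\lambda_\alpha$ are almost surely distinct. Choose left and right
eigenvectors with $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$,
and put
$O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle$.
The quantities studied in Ref.~\cite{CM} are
\begin{align}
O(z_1)&=\Big\langle\frac1N\sum_\alpha O_{\alpha\alpha}\,
\delta(z_1-\lambda_\alpha)\Big\rangle,\\
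O(z_1,z_2)&=\Big\langle\frac1N\sum_{\alpha\ne\beta}O_{\alpha\beta}\,
\delta(z_1-\lambda_\alpha)\,\delta(z_2-\lambda_\beta)\Big\rangle,
\end{align}
where the brackets denote the ensemble average. We shall see that both
are continuous functions. Throughout we write
\[
\omega=\sqrt N\,(z_1-z_2),\qquad q=r^2\e^{1-r^2},
\]
so that $q<1$ for every positive $r\ne1$.

We prove the following theorem.
{\it If $0<r<1$ and $|z_1|,|z_2|\le r-N^{-1/2}$, then
\begin{align}
O(z_1)&=\frac N\pi\big(1-|z_1|^2\big)+\epsilon_1,
\label{eq:diag}\\
O(z_1,z_2)&=-\frac{N^2}{\pi^2}\,(1-z_1\bar z_2)\,
\frac{1-(1+|\omega|^2)\,\e^{-|\omega|^2}}{|\omega|^4}+\epsilon_2,
\label{eq:off}
\end{align}
where $|\epsilon_k|\le CN^kq^N$ with an absolute constant $C$, and the
last fraction is read as $1/2$ at $\omega=0$. For fixed $z_1,z_2$ and
$N\to\infty$, $O(z_1)$ tends to zero exponentially if $|z_1|>1$, and
$O(z_1,z_2)$ does so if $\max(|z_1|,|z_2|)>1$.}

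These statements contain the main results of Ref.~\cite{CM}, numbered
(7)--(9) there. The first is Eq.~(\ref{eq:diag}). The second follows from
Eq.~(\ref{eq:off}) at fixed $z_1\ne z_2$ in the open unit disc:
\begin{equation}
O(z_1,z_2)\longrightarrow-\frac{1}{\pi^2}\,\frac{1-z_1\bar z_2}{|z_1-z_2|^4}.
\label{eq:macro}
\end{equation}
For the third, fix $z_+=(z_1+z_2)/2$ in the open disc and let
$\omega=o(\sqrt N)$. Then $z_1\bar z_2\to|z_+|^2$, and so
\begin{equation}
O(z_1,z_2)\sim-N^2\,\frac{1-|z_+|^2}{\pi^2|\omega|^4}
\Big(1-(1+|\omega|^2)\,\e^{-|\omega|^2}\Big).
\label{eq:micro}
\end{equation}
The further calculation in Ref.~\cite{CM} for elliptic ensembles is not
considered here.

Two comments concern the edge of the spectrum. First, $r$ may depend on
$N$. Since $q\le\exp[-(1-r^2)^2/2]$, the errors are smaller than any
power of $N$ for $|z_1|,|z_2|\le1-N^{-1/2+\kappa}$, with fixed
$0<\kappa<1/2$. Second, the vanishing of the densities is stated in
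Ref.~\cite{CM} for $|z_1|,|z_2|\ge1$, but the inequality must be read as
strict. On the unit circle $O(z_1)$ is of order $\sqrt N$ \cite{WS}, and
for two distinct points of the circle $O(z_1,z_2)$ tends to one quarter
of the limit in Eq.~(\ref{eq:macro}) \cite{note}.

The origin of these formulae is clearest in units in which the matrix
elements have variance one. Put $G=\sqrt NJ$, $z=\sqrt Nz_1$ and
$w=\sqrt Nz_2$, so that $\omega=z-w$. Let $\rho_1(z)$ be the mean density
of eigenvalues of $G$, and $\rho_2(z,w)$ that of ordered pairs of
distinct eigenvalues, with integrals $N$ and $N(N-1)$. Let $W_1(z)$ and
$W_2(z,w)$ be the same densities weighted by $O_{\alpha\alpha}$ and
$O_{\alpha\beta}$. Thus $O(z_1)=W_1(z)$ and $O(z_1,z_2)=NW_2(z,w)$. We
shall establish the exact identities
\begin{alignat}{2}
W_1&={\cal D}\rho_1,&\qquad
{\cal D}&=N-|z|^2-z\partial_z,
\label{eq:id1}\\
|\omega|^4\,W_2&={\cal L}\rho_2,&\qquad
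{\cal L}&=z\bar w-N+w(\partial_z+\partial_w)+\omega\,{\cal D}\,\partial_z,
\label{eq:id2}
\end{alignat}
in which derivatives are taken at fixed $\bar z$ and $\bar w$. For well
separated points inside the spectrum, $\rho_1$ and $\rho_2$ are almost
constant. Only the terms without derivatives then survive, and they
produce the factors $1-|z_1|^2$ and $1-z_1\bar z_2$. The exponential in
Eq.~(\ref{eq:micro}) comes from eigenvalue repulsion.

Relations of this general kind have been noticed before. Grela and
Warcho{\l} \cite{GW} derived from matrix Brownian motion an exact
differential relation between the eigenvalue density and the diagonal
overlap. In the local bulk limit, overlaps are expressed through
eigenvalue correlations in Ref.~\cite{ATTZ}, as a consequence of the
explicit solution, and in Ref.~\cite{CXR}, by the replica method. To our
knowledge the finite-$N$ identity (\ref{eq:id2}) and its direct
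derivation are new.

We now give the proof. It takes from the literature two classical facts,
valid for every matrix size \cite{Gin,Meh}. The first is the law of the
Schur form. Write $G=UTU^\dagger$ with $U$ unitary and $T$ upper
triangular, choosing the order of the eigenvalues and the phases of the
columns of $U$ uniformly at random. Then $T$ has density proportional to
\begin{equation}
\e^{-\Tr TT^\dagger}\prod_{k<l}|T_{kk}-T_{ll}|^2 .
\label{eq:schur}
\end{equation}
The second is Ginibre's formula. With
$Q(x)=\e^{-x}\sum_{k=0}^{N-1}x^k/k!$, it reads
\begin{equation}
\pi\rho_1=Q(z\bar z),\qquad
\pi^2\rho_2=Q(z\bar z)\,Q(w\bar w)-\e^{-|\omega|^2}Q(z\bar w)\,Q(w\bar z).
\label{eq:ginibre}
\end{equation}

The first step is to express $O_{12}$ through resolvents. Overlaps are
unchanged by a unitary change of basis, so we may work with
\[
T=\begin{pmatrix}z&t&u\\0&w&v\\0&0&S\end{pmatrix},
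\]
where $z\ne w$, the block $S$ has size $N-2$, and $u,v$ are row vectors.
Put
\[
A=(z-S)^{-1},\qquad B=(w-S)^{-1},\qquad P=\det(z-S)\det(w-S).
\]
(For $N=2$, $P=1$ and all traces below are zero.) With $b=t/\omega$, the
eigenvectors for $z$ and $w$ are
\[
|R_1\rangle=(1,0,0)^{\rm T},\quad
|R_2\rangle=(-b,1,0)^{\rm T},\quad
\langle L_1|=\big(1,b,(u+bv)A\big),\quad
\langle L_2|=(0,1,vB).
\]
Hence $O_{12}=-\bar b\,[\,b+(u+bv)AB^\dagger v^\dagger]$. The density
(\ref{eq:schur}) is the product of
$|\omega|^2\e^{-|z|^2-|w|^2}|P|^2$, a standard complex Gaussian weight for
$t,u,v$, and the density (\ref{eq:schur}) for $S$. Since
$|\omega P|^2O_{12}$ is a polynomial in the entries of $T$ and their
conjugates, $O_{12}$ is integrable. Its average over $t,u,v$ is
$-(1+\Tr AB^\dagger)/|\omega|^2$. Both this and $P$ are invariant under
unitary conjugation of $S$. Using Eq.~(\ref{eq:schur}) in reverse, we may
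therefore take $S$ to be a {\it full} matrix of independent standard
complex Gaussians. Write $\av{X}$ for the average of $|P|^2X$ over this
matrix, and set $F=\av{1}$. We have shown that
\begin{equation}
\rho_2=gF,\qquad
|\omega|^2W_2=-g\,\av{1+\Tr AB^\dagger},\qquad
g=c_N|\omega|^2\e^{-|z|^2-|w|^2}.
\label{eq:reduced}
\end{equation}
The value of the constant $c_N$ will not be needed. Averages that involve
no adjoints are simply derivatives of $F$, because $\bar P$ depends only
on $\bar z$, $\bar w$ and $\bar S$:
\begin{equation}
\av{\Tr A}=\partial_zF,\qquad
\av{\Tr B}=\partial_wF,\qquad
\av{(\Tr A)^2-\Tr A^2}=\partial_z^2F.
\label{eq:derivs}
\end{equation}

The second step removes the adjoint from $\av{\Tr AB^\dagger}$. For any
polynomial $f$ in the entries of $S$ and $\bar S$, Gaussian integration
by parts gives
$\langle\bar S_{kl}f\rangle=\langle\partial f/\partial S_{kl}\rangle$.
Let $V$ be a matrix such that $|P|^2V$ is polynomial. Taking
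$f=|P|^2V_{kl}$, using $\partial P/\partial S_{kl}=-P\,(A+B)_{lk}$, and
summing over $k$ and $l$, we get
\begin{equation}
\av{\Tr V(A+B+S^\dagger)}=\av{\dv V},\qquad
\dv V=\sum_{k,l}\frac{\partial V_{kl}}{\partial S_{kl}}.
\label{eq:ward}
\end{equation}
We use this twice; both choices of $V$ are allowed because $PA$ is
polynomial. The obvious choice $V=A^\dagger$ would introduce a second
unknown, $\av{\Tr A^\dagger A}$. We cancel the unwanted resolvent by
taking instead $V=(z-S)A^\dagger$. Then $(A+B)(z-S)=2+\omega B$ and
$\dv V=-(N-2)\Tr A^\dagger$, so the complex conjugate of
Eq.~(\ref{eq:ward}) is
\begin{equation}
-\bar\omega\,\av{\Tr AB^\dagger}
=\av{N\Tr A+\bar z\Tr SA-\Tr SAS^\dagger}.
\label{eq:ward1}
\end{equation}
To find the last term, take $V=SA=zA-1$. Now $\dv V=z(\Tr A)^2$, since
$\partial A_{kl}/\partial S_{kl}=A_{kk}A_{ll}$. Also $VA=zA^2-A$ and
$\omega VB=wB-zA$. Hence Eqs.~(\ref{eq:ward}) and (\ref{eq:derivs}) give
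\begin{equation}
\av{\Tr SAS^\dagger}
=\big[z\partial_z^2+\partial_z+\omega^{-1}(z\partial_z-w\partial_w)\big]F.
\label{eq:ward2}
\end{equation}
Insert this and $\av{\Tr SA}=(z\partial_z-N+2)F$ into
Eq.~(\ref{eq:ward1}), add $-\bar\omega F$ to both sides, and multiply by
$\omega$. By Eq.~(\ref{eq:reduced}), and with $\nabla=\partial_z-\bar z$,
the result is
\begin{equation}
|\omega|^4W_2=g\,\big[\omega(N-1-z\partial_z)\nabla
+\omega\bar w-z\partial_z+w\partial_w\big]F.
\label{eq:W2F}
\end{equation}
This is Eq.~(\ref{eq:id2}), written in terms of $F$. Indeed,
\[
\omega\,\partial_z(gF)=g\,(\omega\nabla+1)F,\quad
\omega\,\partial_z^2(gF)=g\,(\omega\nabla^2+2\nabla)F,\quad
(\partial_z+\partial_w)(gF)=g\,(\nabla+\partial_w-\bar w)F,
\]
so that
\[
{\cal L}(gF)=g\,\big[z\bar w-N+w(\nabla+\partial_w-\bar w)
+(N-|z|^2)(\omega\nabla+1)-z(\omega\nabla^2+2\nabla)\big]F,
\]
which reduces to the right side of Eq.~(\ref{eq:W2F}) on using
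$w-2z=-\omega-z$ and $z\nabla+|z|^2=z\partial_z$.

For the diagonal overlap, split off only the first row $(z,u)$ of $T$.
Then $S$ has size $N-1$, $P=\det(z-S)$, $\langle L_1|=(1,uA)$, and
$O_{11}=1+uAA^\dagger u^\dagger$. As before,
$\rho_1=c'_N\e^{-|z|^2}F$ and
$W_1=c'_N\e^{-|z|^2}\av{1+\Tr AA^\dagger}$, while Eq.~(\ref{eq:ward})
holds with $B$ omitted. The choice $V=A^\dagger$ has $\dv V=0$, and after
complex conjugation it gives
\[
\av{\Tr AA^\dagger}=-\av{\Tr SA}=(N-1-z\partial_z)F.
\]
Thus $W_1=c'_N\e^{-|z|^2}(N-z\partial_z)F={\cal D}\rho_1$, which is
Eq.~(\ref{eq:id1}).

The third step is to substitute Ginibre's formula. Put
\[
h(x)=-xQ'(x)=\e^{-x}\frac{x^N}{(N-1)!}.
\]
Since $xQ''=(N-1-x)Q'$, we have
$(N-az-z\partial_z)\,\partial_zQ(az)=\partial_zQ(az)$ for $a=\bar z$ and
for $a=\bar w$. Moving $\e^{-|\omega|^2}$ to the left through ${\cal L}$
leaves $\partial_z+\partial_w$ unchanged, and turns ${\cal D}\partial_z$
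into $(N-z\bar w-z\partial_z)(\partial_z-\bar\omega)$. Therefore
Eqs.~(\ref{eq:id1}), (\ref{eq:id2}) and (\ref{eq:ginibre}) give
\begin{align}
\pi W_1&=(N-|z|^2)\,Q(|z|^2)+h(|z|^2),
\label{eq:exact1}\\
\pi^2|\omega|^4W_2&=\big[z\bar w-N+z\partial_z+w\partial_w\big]\,
Q(z\bar z)\,Q(w\bar w)\nonumber\\
&\quad-\e^{-|\omega|^2}
\big[(1+|\omega|^2)(z\bar w-N+z\partial_z)+w\partial_w\big]\,
Q(z\bar w)\,Q(w\bar z).
\label{eq:exact2}
\end{align}
In each product, $z\partial_z$ merely replaces the first factor $Q$ by
$-h$, and $w\partial_w$ does the same to the second. These are closed
expressions for every $N\ge2$; other forms of them are given in
Refs.~\cite{WS,ATTZ}.

It remains to let $N$ grow, and for this we need only the usual bound on
the tail of the exponential series,
\begin{equation}
\sum_k\frac{y^k}{k!}\le r^{2N}\e^{y/r^2}\le q^N\e^{y}.
\label{eq:tail}
\end{equation}
It holds for the sum over $k\ge N$ if $r<1$ and $0\le y\le r^2N$, and for
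the sum over $k\le N$ if $r>1$ and $y\ge r^2N$. In both cases the reason
is that $r^{2k}\le r^{2N}$ and $y(r^{-2}-1)\le N(1-r^2)$.

Take first $r<1$. For $x=\xi\bar\eta$ one has
$|x|-{\rm Re}\,x\le|\xi-\eta|^2/2$, and so
\begin{equation}
|Q(\xi\bar\eta)-1|,\ \ N^{-1}|h(\xi\bar\eta)|\ \le\ q^N\e^{|\xi-\eta|^2/2}
\qquad\text{if }|\xi|,|\eta|\le r\sqrt N.
\label{eq:bound}
\end{equation}
With Eq.~(\ref{eq:exact1}), this proves Eq.~(\ref{eq:diag}). In
Eq.~(\ref{eq:exact2}), replace every $Q$ by $1$ and every $h$ by $0$. The
right side becomes
\[
(z\bar w-N)\big[1-(1+|\omega|^2)\,\e^{-|\omega|^2}\big].
\]
The error is at most $CN(1+|\omega|^2)q^N$, because the prefactor
$\e^{-|\omega|^2}$ cancels the two exponentials that come from
Eq.~(\ref{eq:bound}). Multiplying by $N/(\pi^2|\omega|^4)$ proves
Eq.~(\ref{eq:off}) for $|\omega|\ge1$.

The maximum principle covers $|\omega|<1$. Fix $z$ and a real angle
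$\theta$, substitute $w=z-s\e^{i\theta}$ and
$\bar w=\bar z-s\e^{-i\theta}$, so that $|\omega|^2$ becomes $s^2$, and
allow $s$ to be complex. By Eq.~(\ref{eq:reduced}), $W_2$ is
$\e^{-z\bar z-w\bar w}$ times a polynomial in $z,\bar z,w,\bar w$. Hence
Eq.~(\ref{eq:exact2}) continues to all $s$, and $\epsilon_2$ is an entire
function of $s$. On $|s|=1$, each argument of $Q$ and $h$ has the form
$\xi\bar\eta$ with $\xi$ and $\eta$ within unit distance of $z$. As
$|z|+1\le r\sqrt N$, Eq.~(\ref{eq:bound}) gives
$|\epsilon_2|\le CN^2q^N$ on this circle, and therefore also inside it.

Finally, fix $z_1,z_2$ with $r=\max(|z_1|,|z_2|)>1$. On the non-negative
real axis $Q$ and $h/N$ lie between $0$ and $1$, and at $r^2N$ they are
at most $q^N$, by Eq.~(\ref{eq:tail}). For $f=Q$ or $f=h$, the
Cauchy--Schwarz inequality gives
\[
\e^{-|\omega|^2}|f(z\bar w)|^2\le f(|z|^2)\,f(|w|^2).
\]
Every term on the right of Eq.~(\ref{eq:exact2}) is thus bounded by a
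constant times $N^2q^N$, which proves the exponential decay of
$O(z_1,z_2)$ for $z_1\ne z_2$. If $z_1=z_2$, take instead $1<r<|z_1|$.
For large $N$, Eq.~(\ref{eq:tail}) bounds all the factors $|Q|$ and
$|h|/N$ by $\e^2q^N$ on $|s|=1$, and the maximum principle applies again.
The decay of $O(z_1)$ for $|z_1|>1$ is immediate from
Eqs.~(\ref{eq:exact1}) and (\ref{eq:tail}). This completes the proof.

\begin{thebibliography}{99}

\bibitem{TE} L. N. Trefethen and M. Embree, {\it Spectra and
Pseudospectra} (Princeton University Press, Princeton, 2005).

\bibitem{FS} Y. V. Fyodorov and D. V. Savin, Phys. Rev. Lett. {\bf 108},
184101 (2012).

\bibitem{Gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).

\bibitem{Meh} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004), Chap.~15 and Appendix~A.33.

\bibitem{CM} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. {\bf 81}, 3367
(1998); arXiv:cond-mat/9809090.

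\bibitem{MC} B. Mehlig and J. T. Chalker, J. Math. Phys. {\bf 41}, 3233
(2000).

\bibitem{WS} M. Walters and S. Starr, J. Math. Phys. {\bf 56}, 013301
(2015).

\bibitem{BD} P. Bourgade and G. Dubach, Probab. Theory Relat. Fields
{\bf 177}, 397 (2020); arXiv:1801.01219.

\bibitem{CR} N. Crawford and R. Rosenthal, Ann. Appl. Probab. {\bf 32},
no.~4 (2022); arXiv:1805.08993.

\bibitem{ATTZ} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, Random
Matrices Theory Appl. {\bf 9}, 2050015 (2020); arXiv:1903.09016.

\bibitem{ATTZ2} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski,
arXiv:1912.09339.

\bibitem{Fyo} Y. V. Fyodorov, Commun. Math. Phys. {\bf 363}, 579 (2018).

\bibitem{note} This remark is not used in the proof of the theorem. For
$|z_1|=1$, Eq.~(\ref{eq:exact1}) gives
$\pi O(z_1)=h(N)\sim\sqrt{N/2\pi}$. Suppose also that $|z_2|=1$ and
$z_1\bar z_2=\e^{i\phi}\ne1$. Since $Q(N)\to1/2$, the first line of
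Eq.~(\ref{eq:exact2}) is $N(z_1\bar z_2-1)/4+o(N)$. Put
$p_k=\e^{-N}N^k/k!$. At $x=z\bar w$, the moduli of
$\e^{-|\omega|^2/2}Q$ and $\e^{-|\omega|^2/2}[(N-x)Q+h]$ are those of
$\sum_{k<N}p_k\e^{ik\phi}$ and $\sum_{k<N}(N-k)p_k\e^{ik\phi}$. The
coefficients are unimodal, with maxima of order $N^{-1/2}$ and $1$, so
summation by parts bounds the sums by the same orders. The second line of
Eq.~(\ref{eq:exact2}) is therefore at most of order $\sqrt N$.

\bibitem{GW} J. Grela and P. Warcho{\l}, J. Phys. A {\bf 51}, 425203
(2018); arXiv:1804.09740.

\bibitem{CXR} Z. Chen, Z. Xiao and S. Ryu, arXiv:2609.22079.

\end{thebibliography}
\end{document}
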